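# Efficient Penalty Selection for Arbitrary Designs by Centered Data Perturbation

Claude

*Autonomous unpublished manuscript*

## Summary

An information criterion produces a different model for each penalty coefficient, and one would like the data to say which of these models is best. Zhang and Shen (2015) gave a consistency theorem for a choice based on data perturbation. It requires finitely many candidate coefficients, a true model, a gap between risks and a small model space. For linear regression with normal errors, we construct a perturbation method that needs none of these. For every design, mean and model space, its loss is asymptotically equal to the smallest loss attained by any coefficient on the observed sample, provided that this loss is of larger order than $\sigma^2\log^2p\,\log^2n$. The method uses $O(n)$ perturbed samples, and the error variance may be estimated from the same data. We bound its failure probability in finite samples and show that the bound is attained up to a logarithmic factor. A variant also identifies the risk-optimal coefficient when a strong true model exists.

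**Keywords:** Best subset selection; loss efficiency; oracle inequality; sample amplification

## 1 Introduction

Criteria such as AIC and BIC add $\lambda\sigma^2$ per predictor to the residual sum of squares. No single $\lambda$ suits all regression functions. Comparing values of $\lambda$ is difficult because the fitted vector jumps whenever the selected model changes. Data perturbation addresses this by repeating the selection on noisy copies of the response [6, 17, 14, 13].

Zhang and Shen [18, Theorem 1] state that their perturbation criterion ADPC finds the risk-minimizing $\lambda$ in a finite set with probability tending to one. They assume a true model, a fixed risk gap, an almost sure inequality for the criterion, $m\gg n^2$ perturbations, and a summability requirement called Condition C. For a fixed moment index $k$, that condition forces $\log p\gg n^{8/k}$ and allows only $o((n\log p)^{k/8})$ overfitting models. It therefore excludes a search over all subsets.

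Other theories leave this case open as well. Classical loss efficiency [9, 12] restricts the richness of the model space. The oracle inequalities in [5, 3] permit all subsets, but have a leading constant above one and charge $\log p$ per predictor. The guarantees for Stein's risk estimate in [4] concern Lipschitz estimators. Cross-validation [19] and randomized risk estimates [15, 11] assess a procedure at a smaller sample size or a higher noise level.

Our main result, Theorem 1, holds for any design, mean and model space, and for the whole range $\lambda\ge0$. Its benchmark is the best $\lambda$ *for the observed sample*, which is more demanding than the best $\lambda$ on average. Its leading constant is arbitrarily close to one, and its remainder is polylogarithmic in $n$ and $p$. A remainder growing like a power of $n$ would swamp the loss of a very sparse fit. Unlike [18], we assume normal errors; Theorem 4 shows that moment conditions alone cannot give such a result.

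The closest method is that of Feldman, Kale, Majid and Talwar [7]. They estimate the mean of a data-dependent bounded query through sample amplification [2, 1], with an error that depends on the ambient dimension. Three devices used below are due to them: a chain of amplified samples of random length, updates in reverse order, and a telescoping bounded potential. We remove the polynomial dependence on dimension by centering the chain at a sparse pilot fit, truncating the potential at the best loss, and showing that this loss controls the pilot's error.

Section 2 develops the perturbation scheme, and Section 3 applies it to the choice of $\lambda$. Section 4 gives lower bounds and Section 5 a discussion. The Appendix contains the proofs.

## 2 Definition and Comparison of Realized Losses

### 2.1 The selection path and its best loss

Let
$$Y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$
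with $\mu\in\mathbb R^n$ arbitrary. Let $X$ be a fixed $n\times p$ matrix and $\mathcal M$ any nonempty collection of linearly independent sets of its columns. Write $P(M)$ for the projection onto the span of $M$, and $Q(M)=I-P(M)$. Let $\hat M_\lambda$ minimize
$$\|Q(M)Y\|^2+\lambda\sigma^2|M|\tag{2}$$
over $\mathcal M$, with ties resolved by a fixed ordering, and put $\hat\mu_\lambda=P(\hat M_\lambda)Y$.

The candidate set $\Lambda\subseteq[0,\infty)$ is finite or an interval, and has at least two points. The loss, the risk and the best loss are
$$L(\lambda)=\|\hat\mu_\lambda-\mu\|^2,\qquad R(\lambda)=EL(\lambda),\qquad L^*=\min_{\lambda\in\Lambda}L(\lambda).$$
Always $EL^*\le\inf_\lambda R(\lambda)$, and the difference can be substantial.

*Example 1.* Take $X=I_n$, $\sigma=1$, all models of size at most one, and $\Lambda=\{2,n\}$. Let $\mu$ have a single nonzero coordinate, equal to $\theta=\sqrt{2\log n}$. The choice $\lambda=n$ almost always gives the empty model, with loss $\theta^2$. The choice $\lambda=2$ finds the right coordinate with limiting probability $1/2$, and otherwise loses about $2\theta^2$. Both risks are asymptotic to $\theta^2$, whereas $EL^*\sim\theta^2/2$.

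Throughout, $C$ is an absolute constant that may change between occurrences, and
$$K=\min(|\Lambda|,n+1),\quad h=\log(ep),\quad \rho^2=1+\min_{M\in\mathcal M}\big\{\sigma^{-2}\|Q(M)\mu\|^2+h|M|\big\}.\tag{3}$$
The usual sparse estimation rate is $\sigma^2\rho^2$. The best loss cannot be much smaller.

**LEMMA 1** *Let $x_0=\rho^2/(32h)^2$. Then $P(L^*<\sigma^2x_0)\le Ce^{-x_0}$.*

Let $F(y)$ be the set of fits $\hat\mu_\lambda$, $\lambda\in\Lambda$, computed from a response $y$, and let $L^*(y)$ be their smallest loss. At most one model of each size is selected, so $|F(y)|\le K$. Define
$$U(y)=\Big\{\frac{f-g}{\|f-g\|}:f\ne g\in F(y)\Big\},\qquad \|v\|_y=\max_{u\in U(y)}\langle u,v\rangle ,$$
with $\|v\|_y=0$ if $U(y)$ is empty. This is a seminorm bounded by $\|v\|$. For any vectors $f,g,a$,
$$\|f-\mu\|^2-\|g-\mu\|^2=\|f-a\|^2-\|g-a\|^2+2\langle f-g,a-\mu\rangle.\tag{4}$$
Since $\|f-g\|\le\|f-\mu\|+\|g-\mu\|$, the point $f\in F(y)$ nearest to $a$ satisfies
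$$\|f-\mu\|\le\sqrt{L^*(y)}+2\|a-\mu\|_y.\tag{5}$$
As in minimum distance estimation [16], we therefore need a reference vector that is accurate in only a few directions. The difficulty is that these directions depend on $Y$.

### 2.2 A reference vector from centered perturbations

Fix a working standard deviation $s>0$ and a perturbation size $\tau\le1/2$ for which $m=\tau^{-2}$ is an integer below $n$. Put
$$\gamma=\sqrt{1-\tau^2},\qquad t=8s\tau^{-1}\sqrt{\log(K/\tau)}.$$
Given a current vector $a$, a response $y$ and a validation vector $w$, define an update $T(a;y,w)$ in two moves. The first is a perceptron step [10].

* If $\|w-a\|_y>2t$, take $u\in U(y)$ attaining the seminorm and set $a'=a+tu$. Otherwise set $a'=a$.
* Let $f\in F(y)$ be nearest to $w$. Return $f$ if $\|a'-w\|^2-\|f-w\|^2>2t\|a'-f\|$, and return $a'$ otherwise.

In the following scheme, all auxiliary draws are independent of each other and of $Y$.

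*Step 1.* Draw $\xi\sim N(0,s^2I)$ and set $Y^+=Y+\xi$, $V_0=Y-\xi$. Let $\bar M$ minimize $\|Q(M)Y^+\|^2+50s^2h|M|$ over $\mathcal M$. The pilot is $\bar\mu=P(\bar M)Y^+$.

*Step 2.* Draw $N$ uniformly from $\{0,\dots,m-1\}$. For $i=1,\dots,N$, draw $\zeta_i\sim N(0,2s^2I)$ and set
$$V_i=\bar\mu+\gamma(V_{i-1}-\bar\mu)+\tau\zeta_i,\qquad W_i=V_{i-1}-\frac{\gamma}{\tau}\zeta_i,\qquad Y^{(i)}=\frac{Y^++V_i}{2}.$$

*Step 3.* With $T_i=T(\cdot\,;Y^{(i)},W_i)$, return $A_N=T_1\circ\cdots\circ T_N(\bar\mu)$, where $A_0=\bar\mu$.

All probabilities below include this randomization.

**LEMMA 2** *Let $s$ be nonrandom, and suppose that $d=\sigma^2/s^2-1$ satisfies $|d|\sqrt n\le1/(2\tau)$. For every $\ell>0$,*
$$P\big(\|A_N-\mu\|_Y>3t,\ L^*\le\ell\big)\le C\Big(1+\frac{\ell}{t^2}\Big)\tau^2\big(\rho+|d|\sqrt n\big).\tag{6}$$

The seminorm in (6) belongs to the original response, although every update uses a perturbed one.

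### 2.3 Choice of the perturbation size

A smaller $\tau$ lowers the bound (6) but raises the threshold $t$. We balance the two by Lepski's method [8].

Suppose that $\sigma$ is known and set $s_j=\sigma$ for $j\ge1$. Let $J\ge1$ be the least integer with $4^J\ge n$. For $j<J$, let $\tilde\mu_j$ be the output of Steps 1–3 with $\tau=2^{-j}$ and $s=s_j$. For $j\ge J$, let $\tilde\mu_j=Y$. With $t_j=8s_j2^j\sqrt{\log(K2^j)}$, define
$$\hat\jmath=\min\big\{j\ge1:\|\tilde\mu_j-\tilde\mu_i\|_Y\le6t_i\text{ for all }i>j\big\},\qquad \tilde\mu=\tilde\mu_{\hat\jmath}.$$
Then $\hat\jmath\le J$, and fewer than $4n/3$ responses $Y^{(i)}$ are generated in total. Write $\Delta=\|\tilde\mu-\mu\|_Y$.

**LEMMA 3** *For $z>0$ and $\ell\ge\max(z^2,\sigma^2)$,*
$$P(\Delta>z,\ L^*\le\ell)\le C\rho\,\sigma^2\ell z^{-4}\log(K\ell/\sigma^2).\tag{7}$$

## 3 Adaptive choice of the penalty coefficient

Let $\hat\lambda\in\Lambda$ minimize $\|\hat\mu_\lambda-\tilde\mu\|$, or equivalently
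$$\|Y-\hat\mu_\lambda\|^2+2\langle\hat\mu_\lambda,Y-\tilde\mu\rangle.\tag{8}$$
The second term takes the place of the complexity estimate in ADPC. The reported model is $\hat M_{\hat\lambda}$, selected and fitted on the unperturbed data.

**THEOREM 1** *Assume (1) with $\sigma$ known. For all $X,\mathcal M,\Lambda,\mu$, all $0<\eta\le1$ and all $x\ge1$,*
$$P\Big(L(\hat\lambda)>(1+\eta)\max\{L^*,\sigma^2x\}\Big)\le\frac{C\log(Kx)}{\eta^4}\min\Big\{\frac{\rho}{x},\frac{h}{\sqrt x}\Big\}.\tag{9}$$
*Moreover,*
$$EL(\hat\lambda)\le(1+\eta)EL^*+C\eta^{-9}\sigma^2h^2\log^4(en).\tag{10}$$
*If $\log p\le n$ and $L^*/\{\sigma^2h^2\log^2(en)\}\to\infty$ in probability, then $L(\hat\lambda)/L^*\to1$ in probability.*

Now let $\sigma$ be unknown and $\Lambda=[0,\infty)$, so that $F(y)$ does not involve $\sigma$. Let $\hat\sigma=\hat\sigma(Y)>0$ be any estimator. For $j<J$, obtain $\log s_j$ by rounding $\log\hat\sigma$ to the nearest multiple of $\delta_j=2^j/(10\sqrt n)$. For $j\ge J$, take $s_j=\hat\sigma$. The procedure is otherwise unchanged. Measure the error of $\hat\sigma$ by
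$$D=n\log(en)\log^2(\hat\sigma/\sigma)$$
when $|\log(\hat\sigma/\sigma)|\le1/10$, and set $D=\infty$ otherwise. One possible estimator is
$$\hat\sigma^2=\min_{M\in\mathcal M:\,8h|M|\le n}\frac{\|Q(M)Y\|^2}{n-4h|M|},\tag{11}$$
with $\hat\sigma^2=\|Y\|^2/n$ if no model qualifies.

**THEOREM 2** *For this procedure, all $0<\eta\le1$ and all $x\ge1$,*
$$P\Big(L(\hat\lambda)>(1+\eta)\max\{L^*,\sigma^2x,C\eta^{-2}\sigma^2D\}\Big)\le\frac{Ch\log(Kx)}{\eta^4\sqrt x}.$$
*With the estimator (11), $L(\hat\lambda)/L^*\to1$ in probability whenever, in probability,*
$$h^2\log^2(en)\ll L^*/\sigma^2\ll n/\{h^4\log(en)\}.$$

Finally, we return to the exact identification problem of [18]. There the competing losses may differ by a bounded amount, so near ties should be resolved in favor of the larger penalty. Let $\sigma$ be known and $\Lambda$ finite. Compute $\bar M$ by Step 1 with $s=\sigma$, and put $\omega=\sigma(1+h|\bar M|)^{2/5}$. Let $\check\lambda$ be the largest $\lambda\in\Lambda$ such that
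$$\|\hat\mu_\lambda-\tilde\mu\|^2\le\|f-\tilde\mu\|^2+2\omega\|\hat\mu_\lambda-f\|\quad\text{for all }f\in F(Y).\tag{12}$$
It exists because $\hat\lambda$ satisfies (12).

Suppose that $Q(M_0)\mu=0$ for some $M_0\in\mathcal M$ of size $q_0\ge1$. A model *underfits* if it does not contain $M_0$. Let $\beta$ be the least value of $\|Q(M)\mu\|^2$ over underfitting models. Let $R^T(\lambda)$ be the risk when (2) is minimized over the remaining models only.

**THEOREM 3** *Let $\sigma$ and $|\Lambda|$ be fixed. Suppose that $p\to\infty$, $\beta/(q_0\log p)\to\infty$ and $\min_\lambda R(\lambda)=O(q_0\log p)$.*

*(i) With probability tending to one, $\check\lambda$ is the largest minimizer of $L(\lambda)$.*

*(ii) Suppose also that $R(\lambda)\ge R(\lambda_0)+\delta$ for all $\lambda\ne\lambda_0$ and a fixed $\delta>0$. Suppose that each candidate either underfits with probability tending to one or has $R(\lambda)-R^T(\lambda)\to0$. Then $P(\check\lambda=\lambda_0)\to1$.*

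The signal condition and the risk gap are those of [18]. The bound on the smallest risk and the dichotomy in (ii) replace Condition C and the almost sure inequality. The two sets of hypotheses are not nested, but ours place no limit on the number of models.

## 4 Limits of adaptive selection

**THEOREM 4** *The following statements hold for any selector $\lambda'$, randomized or not.*

*(i) In Example 1, put $x=\log n$. There is an absolute $c_0>0$ such that, for large $n$ and some position of the nonzero coordinate,*
$$P\big(L(\lambda')>\tfrac32\max\{L^*,x\}\big)\ge c_0/\sqrt x.$$

*(ii) Let $X=I_n$, let $\mathcal M$ contain all subsets, and let $\Lambda=\{9\log n,n\}$. Suppose the errors are known only to be iid with mean zero, variance one and sub-Gaussian norm at most a suitable absolute constant. For some sequence of means and such error laws,*
$$P\big(L(\lambda')\ge(\log n)\max\{L^*,n^{1/3}\}\big)\ge\tfrac12-o(1).$$

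In (i), $K=2$ and $\rho^2=2+x$, so (9) gives the upper bound $C(\log x)/\sqrt x$. Thus (9) is attained in this case up to the factor $\log x$. Part (ii) shows that bounded moments of all orders cannot substitute for knowledge of the error law.

## 5 Discussion

With normal errors, the penalty coefficient can be chosen almost as well as if the losses along the path were observed. No condition on the design is needed, and the selected model need not be stable. Lemmas 2 and 3 use only the measurability of the path and the bound $|F(y)|\le K$. The $\rho/x$ bound in (9) therefore also covers paths computed by stepwise search.

We do not know the smallest power of the logarithms that suffices for efficiency. The numerical constants were chosen to keep the proofs short, and we have not studied the method by simulation.

## Appendix: Proofs

We use three standard bounds: $P(|N(0,1)|>z)\le e^{-z^2/2}$, $P(\sqrt{\chi_k^2}>\sqrt k+z)\le e^{-z^2/2}$, and $P(\chi_k^2\le k/2)\le e^{-k/16}$.

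### Proof of two auxiliary bounds

Fix a vector $v$, let $\Pi_M$ project onto the span of $M$ and $v$, and let $g\sim N(0,I)$. Let $Z$ be the positive part of $\max_M\{\|\Pi_Mg\|^2-4h|M|\}$. Since $Ee^{\chi_k^2/4}=2^{k/2}$,
$$Ee^{Z/4}\le1+\sum_{k\ge0}p^k2^{(k+1)/2}e^{-hk}\le4.$$
Hence
$$\|\Pi_Mg\|^2\le4h|M|+Z\ \text{ for all }M,\qquad EZ\le C.\tag{13}$$

Next consider the pilot, with $s=1$ and $|\sigma^2-1|\le1/2$. Let $M^\circ$ attain the minimum in (3) and take $v=P(M^\circ)\mu$. The definition of $\bar M$ gives
$$\|\bar\mu-\mu\|^2+50h|\bar M|\le\|v-\mu\|^2+50h|M^\circ|+2\langle Y^+-\mu,\bar\mu-v\rangle.$$
The coordinates of $Y^+$ have variance at most $5/2$. By (13), the last term is at most
$$4\|\Pi_{\bar M}(Y^+-\mu)\|^2+\tfrac14\|\bar\mu-v\|^2\le40h|\bar M|+10Z+\tfrac12\|\bar\mu-\mu\|^2+\tfrac12\|v-\mu\|^2.$$
Therefore
$$E\big(\|\bar\mu-\mu\|^2+h|\bar M|\big)\le C\rho^2.\tag{14}$$

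### Proof of Lemmas 1–3

*Proof of Lemma 1.* Take $\sigma=1$; we may assume $x_0>1$. Suppose $L(\lambda)<x_0$, and write $M=\hat M_\lambda$, $k=|M|$. Both $\|Q(M)\mu\|^2$ and $\|P(M)\epsilon\|^2$ are below $x_0$. By (3), $hk\ge\rho^2-1-x_0$, so $k\ge1000hx_0$.

Let $M_k$ be a nonrandom model minimizing $\|Q(M')\mu\|$ among models $M'$ of size $k$. Let $Z_k$ be the maximum of $|\langle Q(M')\mu,\epsilon\rangle|/\|Q(M')\mu\|$ over these models, with $0/0=0$. For every $M'$,
$$\|Q(M')Y\|^2=\|\epsilon\|^2+\|Q(M')\mu\|^2+2\langle Q(M')\mu,\epsilon\rangle-\|P(M')\epsilon\|^2.$$
Thus $\|Q(M)Y\|\le\|Q(M_k)Y\|$ implies $\|P(M_k)\epsilon\|^2\le x_0+4\sqrt{x_0}\,Z_k$.

If $Z_k\le2\sqrt{kh}$, the right side is at most $k/1000+8k/\sqrt{1000}<k/2$. The left side is a $\chi^2_k$ variable, and $P(Z_k>2\sqrt{kh})\le p^ke^{-2kh}\le e^{-k}$. Summing $e^{-k}+e^{-k/16}$ over $k\ge1000x_0$ proves the lemma. ∎

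*Proof of Lemma 2.* Take $s=1$, and note that $|d|\le1/2$. Continue the chain beyond $N$, so that $A_k$ is defined for every $k$. Put
$$B=(\sqrt\ell+6t)^2+t^2,\qquad\psi(a)=\min\{\|a-\mu\|^2,B\},$$
$$\phi(a,y)=\psi(a)-t^2\,\mathbf 1\{\|a-\mu\|_y>3t,\ L^*(y)\le\ell\}.$$
Both functions take values in $[0,B]$.

*(a) One update.* Call $w$ *accurate* for $(a,y)$ if $|\langle v,w-\mu\rangle|\le t\|v\|$ for all $v$ of the form $f-g$ or $f-a-tu$, where $f,g\in F(y)$ and $u\in U(y)\cup\{0\}$. There are at most $K^3$ such nonzero vectors. Suppose that $w$ is accurate.

If the first move is made, then $\langle u,\mu-a\rangle>t$, and so $\|a'-\mu\|^2\le\|a-\mu\|^2-t^2$. This move is always made when $\|a-\mu\|_y>3t$.

By (5), the point $f$ in the second move satisfies $\|f-\mu\|\le\sqrt{L^*(y)}+2t$. By (4), $\|f-\mu\|\le\|a'-\mu\|$ if $f$ is returned, and $\|a'-\mu\|\le\|f-\mu\|+4t$ if $a'$ is returned. In both cases the output is within $\min\{\|a'-\mu\|,\sqrt{L^*(y)}+6t\}$ of $\mu$. Hence
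$$\psi(T(a;y,w))\le\phi(a,y).\tag{15}$$

*(b) Accuracy of $W_1$.* Let $\kappa=d/(2+d)$, so that $|\kappa|\le2|d|/3\le1/3$, and let $\nu=\mu+\kappa(Y^+-\mu)$. Conditionally on $Y^+$, the vectors $V_0,V_1,W_1$ are jointly normal, with
$$V_0\sim N\big(\nu,2(1+\kappa)I\big),\qquad V_1\sim N\big(\bar\mu+\gamma(\nu-\bar\mu),\,2(1+\kappa\gamma^2)I\big),$$
$$W_1\sim N\big(\nu,(2\tau^{-2}+2\kappa)I\big),\qquad\operatorname{Cov}(V_1,W_1)=2\kappa\gamma I.$$
Consequently $W_1-\mu=b+r$, where
$$b=\kappa(Y^+-\mu)+\frac{\kappa\gamma}{1+\kappa\gamma^2}\{V_1-E(V_1\mid Y^+)\}$$
and $r$ is independent of $(Y^+,V_1,\zeta_2,\zeta_3,\dots)$.

Both $b$ and $r$ have iid centered normal coordinates. Their variances are at most $5.5\kappa^2\le1/(n\tau^2)$ and $(1.5/\tau)^2$, respectively. In particular, $P(\|b\|>3/\tau)\le e^{-2n}\le\tau^2$. Also $t-3/\tau\ge5\tau^{-1}\sqrt{\log(K/\tau)}$. For any pair $(a,y)$ determined by $(Y^+,V_1,\zeta_2,\dots)$, the probability that $W_1$ is not accurate is therefore at most
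$$\tau^2+K^3(\tau/K)^5\le2\tau^2.$$

*(c) Shifting the chain.* The conditional means of $V_0$ and $V_1$ differ by at most $\tau^2\|\nu-\bar\mu\|$. Their conditional variances lie in $[4/3,8/3]$ and differ by $2|\kappa|\tau^2$. The Kullback–Leibler divergence between the two conditional laws is thus at most $C\tau^4(\|\nu-\bar\mu\|^2+n\kappa^2)$. By Pinsker's inequality and (14), the total variation distance $\alpha$ between the laws of $(Y^+,V_0)$ and $(Y^+,V_1)$ satisfies
$$\alpha\le C\tau^2(\rho+|d|\sqrt n).\tag{16}$$

Put $A_k'=T_2\circ\cdots\circ T_{k+1}(\bar\mu)$, with $A_0'=\bar\mu$. Recall that $Y=(Y^++V_0)/2$. The map that sends $(Y^+,V_0,\zeta_1,\dots,\zeta_k)$ to $(A_k,Y)$ also sends $(Y^+,V_1,\zeta_2,\dots,\zeta_{k+1})$ to $(A_k',Y^{(1)})$. The laws of these two pairs are therefore within $\alpha$ in total variation, for every $k$.

*(d) Telescoping.* Since $A_{k+1}=T(A_k';Y^{(1)},W_1)$, parts (a)–(c) give
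$$E\psi(A_{k+1})\le E\phi(A_k',Y^{(1)})+2B\tau^2\le E\psi(A_k)-t^2p_k+B(\alpha+2\tau^2),$$
where $p_k=P(\|A_k-\mu\|_Y>3t,\ L^*\le\ell)$. Sum over $0\le k<m$ and use $1/m=\tau^2$ to obtain
$$\frac1m\sum_{k<m}p_k\le\frac B{t^2}(\alpha+3\tau^2).$$
The left side is the probability in (6), and $B\le2\ell+73t^2$. ∎

*Proof of Lemma 3.* We treat known and estimated variance together, taking $\sigma=1$. For known variance put $\iota=0$, $\hat\sigma=1$ and $D=0$; otherwise put $\iota=1$. We show that, for an absolute constant $C_0$,
$$P(\Delta>z,\ L^*\le\ell,\ C_0D\le z^2)\le\frac{C\ell}{z^2}\Big\{\frac{\rho\log(K\ell)}{z^2}+\frac{\iota\sqrt{\log(K\ell)}}{z}\Big\}.\tag{17}$$

Let $z_j=2^j\sqrt{\log(K2^j)}$ and $\mathcal E_j=\{|\log\hat\sigma|\le\min(\delta_j,1/10)\}$. On $\mathcal E_j$ we have $6z_i\le t_i\le10z_i$ for all $i\ge j$, so these $t_i$ increase with $i$.

For $j\le i<J$, the event $\mathcal E_j$ confines $s_i$ to at most four nonrandom values. Each has $|d|\le\iota(e^{3\delta_i}-1)\le\iota2^i/(2\sqrt n)$. Generate the auxiliary normal vectors by scaling standard ones, and apply Lemma 2 to each of these values. This gives
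$$P\big(\|\tilde\mu_i-\mu\|_Y>3t_i,\ L^*\le\ell,\ \mathcal E_j\big)\le C(1+\ell/z_i^2)(\rho4^{-i}+\iota2^{-i}).$$
The same bound holds for $i\ge J$, because then $P(\|\epsilon\|>18z_i)\le4^{-i}$.

On $\mathcal E_j$, if $\|\tilde\mu_i-\mu\|_Y\le3t_i$ for all $i\ge j$, then $\hat\jmath\le j$ and $\Delta\le9t_j\le90z_j$. Summing over $i\ge j$,
$$P(\Delta>90z_j,\ L^*\le\ell,\ \mathcal E_j)\le C(1+\ell/z_j^2)(\rho4^{-j}+\iota2^{-j}).$$

If $z<90z_1$, the right side of (17) exceeds one for a suitable $C$. Otherwise, since $z_{j+1}\le3z_j$, we can choose $j$ with $90z_j\le z<270z_j$. Then $2^j\le\ell$, and hence $4^{-j}\le Cz^{-2}\log(K\ell)$.

It remains to check that $C_0D\le z^2$ implies $\mathcal E_j$. For $j\ge J$, finiteness of $D$ suffices. For $j<J$ we have $z_j^2\le2\cdot4^j\log(en)$, so $C_0=200\cdot270^2$ works. This proves (17), which contains (7). ∎

### Proof of Theorems 1 and 2

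Take $\sigma=1$ and put $H=\max\{L^*,x,50C_0D/\eta^2\}$. We may restrict attention to $H<\infty$. By (5) and $\sqrt{1+\eta}\ge1+0.4\eta$, the event $L(\hat\lambda)>(1+\eta)H$ implies $\Delta>\eta\sqrt H/5$.

On $\{2^ix\le H<2^{i+1}x\}$, apply (17) with $\ell=2^{i+1}x$ and $z=\eta\sqrt{2^ix}/5$. Summing over $i\ge0$ yields
$$P\big(L(\hat\lambda)>(1+\eta)H\big)\le C\eta^{-4}\log(Kx)\big(\rho/x+\iota/\sqrt x\big).\tag{18}$$
This gives the first bound in (9).

If $x\ge x_0$, then $\rho/x\le32h/\sqrt x$. If $x<x_0$, replacing $x$ by $x_0$ leaves $H$ unchanged on $\{L^*\ge x_0\}$. Lemma 1 and (18) then bound the probability by
$$Ce^{-x_0}+\frac{Ch\log(Kx_0)}{\eta^4\sqrt{x_0}}\le\frac{Ch\log(Kx)}{\eta^4\sqrt x}.$$
This proves (9) and the inequality in Theorem 2.

For (10), let $G=L(\hat\lambda)\mathbf 1\{L(\hat\lambda)>(1+\eta)L^*\}$. By (5), $G\le C\Delta^2/\eta^2$. Since $\Delta\le6t_J+\|\epsilon\|$, we have $EG^2\le C\eta^{-4}(en)^3$. The first bound in (9) now gives
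$$EG\le2+2\int_1^{(en)^3}P(G>2x)\,dx+\frac{EG^2}{(en)^3}\le C\eta^{-4}\rho\log^2(en).$$
Lemma 1 gives $EL^*\ge x_0-C$, so $\rho\le Ch(1+\sqrt{EL^*})$. Thus $EG\le\eta EL^*+C\eta^{-9}h^2\log^4(en)$. Replacing $\eta$ by $\eta/2$ proves (10).

For efficiency, choose a nonrandom $x$ with $x/\{h\log(en)\}^2\to\infty$ and $P(L^*\ge x)\to1$. When $\log p\le n$, this makes $h\log(Kx)/\sqrt x\to0$, which completes Theorem 1.

The growth conditions of Theorem 2 imply $\log p\le n$ eventually, so it remains to show that $D=o_P(L^*)$. By Lemma 1, $\rho^2=O_P(h^2L^*)$, and hence $\rho^2=o(n)$. Applying (13) with $v=\mu$ and $g=\epsilon$ gives, for all $M$,
$$\|Q(M)Y\|^2\ge\|(I-\Pi_M)\epsilon\|^2\ge\|\epsilon\|^2-4h|M|-Z.$$
Thus $\hat\sigma^2\ge1-O_P(n^{-1/2})$. Taking $M=M^\circ$ in (11) gives $\hat\sigma^2\le1+O_P(n^{-1/2}+\rho^2/n)$. Therefore
$$D=O_P\big(\log(en)\{1+h^4(L^*)^2/n\}\big)=o_P(L^*).\qquad∎$$

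### Proof of Theorem 3

Take $\sigma=1$. For large $n$, $\rho^2=1+hq_0$, which tends to infinity. Also $L^*=O_P(\rho^2)$ and $\rho^2=o(\beta)$. All assertions about events below hold with probability tending to one.

By (14), $\bar M\supseteq M_0$ and $\rho^{4/5}\le\omega=O_P(\rho^{4/5})$. Lemma 3 with $z=\rho^{4/5}$ and $\ell=\rho^{21/10}$ gives $\Delta\le\omega$. By (4), the largest minimizer $\lambda^*$ of $L$ then satisfies (12), so $\check\lambda\ge\lambda^*$. Again by (4),
$$\sqrt{L(\check\lambda)}\le\sqrt{L^*}+2\Delta+2\omega<\sqrt\beta.$$
Hence neither $\check\lambda$ nor $\lambda^*$ underfits.

Comparing (2) at two coefficients shows that $|\hat M_\lambda|$ is nonincreasing and $\|Q(\hat M_\lambda)Y\|^2$ is nondecreasing in $\lambda$, as in [18, Lemma 1]. When $\hat M_\lambda\supseteq M_0$, we have $L(\lambda)=\|\epsilon\|^2-\|Q(\hat M_\lambda)Y\|^2$. So $L$ is nonincreasing over the coefficients that do not underfit. Thus $L(\check\lambda)\le L(\lambda^*)$, which proves (i).

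The same argument shows that $R^T$ is nonincreasing. The probability that $\lambda_0$ underfits is at most $R(\lambda_0)/\beta\to0$, so the dichotomy gives $R(\lambda_0)-R^T(\lambda_0)\to0$. A larger candidate with this property would have $R(\lambda)\le R(\lambda_0)+o(1)$, contradicting the gap. All larger candidates therefore underfit, and $\lambda^*\le\lambda_0$. Monotonicity gives $L(\lambda_0)\le L(\lambda^*)$, so $\lambda^*=\lambda_0$. ∎

### Proof of Theorem 4

(i) Let $e_j$ be the coordinate vectors, and consider the disjoint events
$$\mathcal A_j=\{\theta\le Y_j\le\theta+1,\ |Y_i|<\theta\text{ for all }i\ne j\}.$$
For large $n$, the two fits on $\mathcal A_j$ are $0$ and $Y_je_j$. If $\mu=\theta e_j$, choosing $0$ fails, since its loss is $2x$ and $L^*\le1$. If $\mu=\theta e_i$ with $i\ne j$, choosing $Y_je_j$ fails, since its loss is at least $2\theta^2$ and $L^*=\theta^2$.

The density of $N(\theta e_i,I)$ relative to $P_0=N(0,I)$ is $nw_i$, where $w_i=e^{\theta(Y_i-\theta)}$. The failure probability, averaged over the $n$ positions, is therefore at least
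$$\sum_jE_0\Big[\mathbf 1_{\mathcal A_j}\min\Big(w_j,\sum_{i\ne j}w_i\Big)\Big]\ge nP_0(\theta\le Y_1\le\theta+1)\Big\{E_0\min(1,S)-P_0\big(\max_{i\ge2}|Y_i|\ge\theta\big)\Big\},$$
where $S=\sum_{i\ge2}w_i\mathbf 1\{|Y_i|<\theta\}$.

The summands of $S$ are independent and lie in $[0,1]$, and $E_0S\to1/2$. Hence $E_0S^2\le3/4+o(1)$, and
$$E_0\min(1,S)\ge E_0(S-S^2/4)\ge5/16-o(1).$$
Finally, $P_0(\max_i|Y_i|\ge\theta)\to0$ and $nP_0(\theta\le Y_1\le\theta+1)\sim1/(\theta\sqrt{2\pi})$. This proves (i).

(ii) Let $v$ have iid symmetric coordinates, of absolute value $6\sqrt{\log n}$ with probability $n^{-2/3}$ and zero otherwise. Put $a=Ev_1^2=36n^{-2/3}\log n$, and let $g\sim N(0,I)$ be independent of $v$. Compare two experiments:

* In the first, $\mu=v$ is drawn at random and $\epsilon=g$.
* In the second, $\mu=0$ and $\epsilon=v+\sqrt{1-a}\,g$.

The second error law has variance one, and it is uniformly sub-Gaussian because $Ee^{v_1^2/54}\le2$. By conditioning on $v$ and applying Pinsker's inequality, the two laws of $Y$ are within $Ca\sqrt n\to0$ in total variation.

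With probability tending to one, $v$ has $(1+o(1))n^{1/3}$ nonzero coordinates and $\max_i|g_i|<2\sqrt{\log n}$. Then $\lambda=9\log n$ selects the support of $v$, and $\lambda=n$ selects nothing. Hence, with probability tending to one:

* In the first experiment, $L(9\log n)\le2n^{1/3}$ and $L(n)\ge8n^{1/3}\log n$.
* In the second, $L(n)=0$ and $L(9\log n)\ge8n^{1/3}\log n$.

The probabilities of making the worse choice in the two experiments sum to at least $1-o(1)$, so one of them is at least $1/2-o(1)$. If it is the first, the same bound holds for some fixed value of $v$. ∎

## References

[1] Axelrod B, Garg S, Han Y, Sharan V, Valiant G. On the statistical complexity of sample amplification. *Annals of Statistics*. 2024; 52. arXiv:2201.04315.

[2] Axelrod B, Garg S, Sharan V, Valiant G. Sample amplification: increasing dataset size even when learning is impossible. *International Conference on Machine Learning*. 2020.

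[3] Baraud Y, Giraud C, Huet S. Estimator selection in the Gaussian setting. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*. 2014; 50:1092–1119.

[4] Bellec PC, Zhang CH. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*. 2021; 49:1864–1903.

[5] Birgé L, Massart P. Gaussian model selection. *Journal of the European Mathematical Society*. 2001; 3:203–268.

[6] Breiman L. The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *Journal of the American Statistical Association*. 1992; 87:738–754.

[7] Feldman V, Kale S, Majid M, Talwar K. Data-dependent probability estimation via sample amplification. 2026. arXiv:2611.28399.

[8] Lepski OV. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*. 1990; 35:454–466.

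[9] Li KC. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Annals of Statistics*. 1987; 15:958–975.

[10] Novikoff ABJ. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*. 1962; 12:615–622.

[11] Oliveira NL, Lei J, Tibshirani RJ. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electronic Journal of Statistics*. 2024; 18.

[12] Shao J. An asymptotic theory for linear model selection. *Statistica Sinica*. 1997; 7:221–264.

[13] Shen X, Huang HC. Optimal model assessment, selection, and combination. *Journal of the American Statistical Association*. 2006; 101:554–568.

[14] Shen X, Ye J. Adaptive model selection. *Journal of the American Statistical Association*. 2002; 97:210–221.

[15] Tian X. Prediction error after model search. *Annals of Statistics*. 2020; 48:763–784.

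[16] Yatracos YG. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*. 1985; 13:768–774.

[17] Ye J. On measuring and correcting the effects of data mining and model selection. *Journal of the American Statistical Association*. 1998; 93:120–131.

[18] Zhang Y, Shen X. Adaptive modeling procedure selection by data perturbation. *Journal of Business & Economic Statistics*. 2015; 33:541–551.

[19] Zhang Y, Yang Y. Cross-validation for selecting a model selection procedure. *Journal of Econometrics*. 2015; 187:95–112.
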